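# On the reduction of strategies to mixtures of deterministic stationary strategies in Markov decision processes with infinite occupation measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Markov decision process with Borel state and action spaces and a fixed initial distribution, without continuity, compactness or absorption conditions. We show that every strategy can be replaced by a lottery, drawn once at time zero, over deterministic stationary strategies with stopping sets. One lottery does at least as well for all total cost criteria satisfying the general convergence condition. The occupation measure need not be σ-finite. No stopping is needed if the given strategy terminates almost surely, is transient, or is stationary. We deduce the optimality of such lotteries under arbitrarily many constraints, and a Skorokhod embedding by hitting a random set for every Borel Markov chain. We also identify all the extreme occupation measures, finite or not.

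## 1 Introduction

The occupation measures of an undiscounted Markov decision process (MDP) may take infinite values. They then form a convex set in a cone where cancellation fails. With this example in mind, Piunovskiy and Zhang [15] proved that an affine program with $J$ constraints on a compact convex space is solved, under semicontinuity and separation conditions, by a mixture of $J+1$ extreme points. Behind their theorem lies a question about control. Can a controller give up memory and randomize only at time zero, by drawing a deterministic stationary strategy and then following it?

Positive answers are known in three situations.

The first is that of finite occupation measures. Feinberg and Rothblum [9] gave sufficient conditions for splitting a stationary strategy into deterministic ones, and obtained optimal finite mixtures in absorbing models. Dufour and Prieto-Rumeau [6] showed that finite mixtures suffice for finitely many bounded criteria in uniformly absorbing models. The work closest to ours is [16]. It shows that the *finite* extreme occupation measures come from deterministic stationary strategies. It also obtains optimal mixtures in semicontinuous models with nonnegative costs, provided that every infinite occupation measure makes some cost infinite.

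The second situation is that of a single criterion, see [1, 7, 13]. In the third, the deterministic strategies may depend on time, see [8, 11].

For infinite occupation measures, the usual balance equation can read $\infty=\infty$. Randomized stationary strategies still solve semicontinuous problems with finitely many nonnegative costs [4]. In general, however, they are not sufficient, as Example 2.1 shows.

In this paper, we answer the question for every Borel MDP and every strategy. Theorem 2.1 produces a lottery whose occupation measure is below the given one, and which preserves every nonnegative reward with a finite optimal value. In particular, the law of the last state and action before termination is unchanged. This is an analogue, for controlled random motion, of erasing the loops of a walk. Theorem 2.2 applies the result to constrained problems. It removes the extra assumption of [16] and allows any number of constraints. Theorem 2.3 describes the extreme points of the convex space that motivated [15].

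For finite measures, our argument combines known ideas from [16, 21]. The main new tool is an exchange lemma (Lemma 3.5), which makes a strategy commit to a deterministic rule on part of the state space without changing the occupation measure on average. Its proof takes a fixed point of the filling scheme of Chacon and Ornstein [2] and Rost [17], in the spirit of stable matching [10]. The idea of fixing a strategy on successively larger sets is due to Ornstein [13].

Section 2 contains the definitions and the results, and Section 3 the auxiliary statements. The theorems are proved in Sections 4 and 5. Section 6 concludes.

## 2 Problem statement and main results

### 2.1 Basic definitions

Let $X$ and $A$ be nonempty Borel spaces, $\nu$ an initial distribution on $X$, and $p(dy|x,a)$ a substochastic kernel. After action $a$ in state $x$, the process terminates with probability
$$q(x,a):=1-p(X|x,a).$$
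A strategy $\pi$ chooses actions by Borel stochastic kernels given the history. It defines a process $(X_n,A_n)_{0\le n<\zeta}$ with lifetime $\zeta\le\infty$. A strategy is *stationary* if it always uses one kernel $\sigma(da|x)$, and *deterministic stationary* if it always uses one mapping $\varphi:X\to A$.

All sets and functions below are Borel, and $0\cdot\infty:=0$. For a measure $M$ on $X\times A$, we write $M(f):=\int f\,dM$ and $Mp:=\int p(\cdot|x,a)M(dx,da)$. Its marginal on $X$ is $\overline M$, and its total mass is $\|M\|$. Inequalities between measures are setwise.

**Definition 2.1 (Occupation measure).** The occupation measure of $\pi$ is
$$M^\pi(\Gamma):=\mathsf E^\pi\sum_{n<\zeta}1_\Gamma(X_n,A_n).$$
The set of all such measures is denoted by $\mathcal D$. We call $\pi$ *proper* if $\zeta<\infty$ almost surely, that is, if $M^\pi(q)=1$. We call it *transient* if $\overline{M^\pi}$ is σ-finite.

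**Definition 2.2 (Rule).** A rule is a pair $(\varphi,B)$ with $\varphi:X\to A$ and $B\subseteq X$. It applies $\varphi$ and stops at the first time $\tau<\zeta$ at which $X_\tau\notin B$. If there is no such time, then $\tau:=\zeta$. Its occupation measure and stopping measure are
$$M^{\varphi,B}(\Gamma):=\mathsf E^\varphi\sum_{n<\tau}1_\Gamma(X_n,A_n),\qquad \rho^{\varphi,B}:=\mathsf P^\varphi(\tau<\zeta,\ X_\tau\in\cdot\,).$$

Thus stopping is distinct from termination.

**Definition 2.3 (Lottery).** A lottery consists of a Borel probability space $(\Omega,Q)$, a mapping $\varphi:\Omega\times X\to A$ and a set $B\subseteq\Omega\times X$. Its outcomes are the rules $(\varphi_\omega,B_\omega)$ given by the sections. Its occupation and stopping measures are
$$L:=\int M^{\varphi_\omega,B_\omega}\,Q(d\omega),\qquad \rho:=\int\rho^{\varphi_\omega,B_\omega}\,Q(d\omega).$$
The lottery is *without stopping* if $\rho=0$.

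In the last case we can, and do, take $B=\Omega\times X$. The lottery is then a mixture of deterministic stationary strategies, and $L\in\mathcal D$.

**Definition 2.4 (Admissible cost).** Let $\mathcal R$ be the family of functions $r:X\times A\to[0,\infty]$ with $M(r)<\infty$ for all $M\in\mathcal D$. A cost $c:X\times A\to(-\infty,\infty]$ is admissible if $c^-\in\mathcal R$.

This is the usual general convergence condition. Every nonnegative cost is admissible. So is every bounded terminal cost, of either sign, because $q\in\mathcal R$.

### 2.2 Problem statement and main results

Given admissible costs and constants $d_i\in\mathbb R$, consider the problem
$$\text{Minimize over } M\in\mathcal D:\ M(c_0)\quad\text{subject to } M(c_i)\le d_i,\ i\in I, \tag{1}$$
where $I$ is an arbitrary index set not containing $0$. Our main result applies to all such problems at once.

**Theorem 2.1.** *Let $\pi$ be any strategy, and put $M:=M^\pi$. There is a lottery such that*

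*(a) $L\le M$;*

*(b) $L(r)=M(r)$ for all $r\in\mathcal R$;*

*(c) $\overline M+\rho=\overline M$, that is, $\rho(\Gamma)=0$ whenever $\overline M(\Gamma)<\infty$.*

*In particular, $L(c)\le M(c)$ for every admissible cost $c$. If $\pi$ is proper, transient or stationary, the lottery can be chosen without stopping. If $\pi$ is proper, almost all its outcomes are proper.*

By (c), stopping can occur only where cancellation fails. If all occupation measures are finite, then $1\in\mathcal R$, and so $L=M$. State-dependent restrictions on the actions are respected almost surely, by (a).

A strategy is called Pareto optimal for a family of costs if no strategy does at least as well for all of them and strictly better for one.

**Theorem 2.2.** *(a) For any admissible costs $c_0,\dots,c_J$ and any strategy $\pi$, some lottery with at most $J+1$ outcomes satisfies $L(c_j)\le M^\pi(c_j)$ for all $j$. It can be chosen without stopping if $\pi$ is proper, transient or stationary, and with proper outcomes if $\pi$ is proper.*

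*(b) If $\pi$ is Pareto optimal for an arbitrary family of nonnegative costs, then some lottery without stopping has the same values as $\pi$ for all these costs.*

*(c) Suppose that $A$ is compact, that $\int g(y)p(dy|x,a)$ is continuous for each bounded continuous $g$, and that the costs in (1) are nonnegative and lower semicontinuous. If (1) has a feasible solution, then it is solved by a lottery without stopping. If $I$ has $J$ elements, then $J+1$ outcomes suffice.*

Taking all indicator functions as costs in (b), we see that every minimal element of $\mathcal D$ is exactly a mixture of the measures $M^\varphi$. By the next result, this is a Choquet representation.

**Theorem 2.3.** *A measure $M\in\mathcal D$, finite or not, is an extreme point of $\mathcal D$ if and only if $M=M^\varphi$ for a deterministic stationary strategy $\varphi$.*

As in [15], $M$ is called extreme if $M=\alpha M_1+(1-\alpha)M_2$ with $\alpha\in(0,1)$ and $M_1,M_2\in\mathcal D$ implies $M_1=M_2=M$.

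Theorem 2.1 also has a consequence for uncontrolled chains.

**Corollary 2.1.** *Let $(Y_n)$ be a time-homogeneous Markov chain on a Borel space $X$, and $\theta$ an almost surely finite randomized stopping time. Let $\xi$ be uniform on $[0,1]$ and independent of the chain. There is a set $S\subseteq[0,1]\times X$ such that*
$$\tau:=\min\{n\ge0:(\xi,Y_n)\in S\}$$
*is almost surely finite, $Y_\tau$ has the law of $Y_\theta$, and $\mathsf E\sum_{n<\tau}c(Y_n)\le\mathsf E\sum_{n<\theta}c(Y_n)$ for all $c\ge0$.*

*Proof.* Use two actions, one continuing the chain and one terminating it. Apply Theorem 2.1 to the proper strategy given by $\theta$, and take $r(x,a)=1_\Gamma(x)q(x,a)$ in (b). □

Skorokhod's original embedding [19] has this form, with Brownian motion leaving a random interval. Mokobodzki [12] proved a related description of extreme balayage measures in potential theory. Corollary 2.1 needs no transience or regularity.

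The next example shows that the form of Theorem 2.1 is forced.

**Example 2.1.** Let $X$ be a single point, which we omit from the notation. Let $A=\{0,1,\dots\}$, $q(0)=0$, and $q(a)=1/(a+1)$ for $a\ge1$.

(i) *Equality may be impossible in (a).* The stationary strategy choosing $0$ and $1$ with equal probabilities has $M(\{0\})=2$. Every lottery has $L(\{0\})\in\{0,\infty\}$.

(ii) *Stopping may be necessary.* Use action $2^n$ at time $n$. Then $M(q)<1$ and $M(\{0\})=0$. A lottery without stopping has $L(q)=1$ or $L(\{0\})=\infty$, and so violates (a).

(iii) *Randomized stationary strategies cannot replace lotteries.* Use action $n+1$ at time $n$. Then $M(\{a\})=1/a$ for $a\ge1$, and the strategy is proper. Properties (a) and (b) force $L=M$, which is achieved by drawing the constant action $a$ with probability $1/(a(a+1))$. But $\|M\|=\infty$, whereas every proper stationary strategy here has a finite occupation measure.

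## 3 Preliminary results

We first state the known results that will be used.

**Proposition 3.1.** *(a) (Choquet, see [14].) Every point of a metrizable compact convex subset of a locally convex space is the barycenter of a probability measure on its extreme points. These points form a $G_\delta$ set.*

*(b) (Tarski [20].) An increasing mapping of a complete lattice into itself has a fixed point.*

*(c) (Schäl [18], see also [16].) Under the conditions on $A$ and $p$ in Theorem 2.2(c), the laws of the process under all strategies form a weakly compact set. On this set, the expected total of each nonnegative lower semicontinuous cost is lower semicontinuous.*

**Definition 3.1 (Flow).** A flow from a finite measure $\lambda$ on $X$ is a sequence $(\mu_n)_{n\ge0}$ of measures on $X\times A$ with $\overline\mu_0\le\lambda$ and $\overline\mu_{n+1}\le\mu_np$. We write $M:\lambda\to\rho$ if, for some such flow,
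$$M=\sum_{n\ge0}\mu_n,\qquad \rho=(\lambda-\overline\mu_0)+\sum_{n\ge0}(\mu_np-\overline\mu_{n+1}).$$

The marginal laws of any controlled process with auxiliary randomization and stopping form a flow, and $\rho$ is the law of the state where it is stopped. Conversely, by disintegration, each flow is generated by action kernels $\sigma_n(da|x)$ and stopping probabilities that depend only on the time and state. This is the Derman–Strauch argument [3]. In particular,
$$\mathcal D=\{M:\ M:\nu\to0\}.$$
If $M:\lambda\to\rho$, then
$$\overline M+\rho=\lambda+Mp,\qquad M(q)+\|\rho\|\le\|\lambda\|. \tag{2}$$

Flows can be scaled, added and averaged. Hence $\mathcal D$ is closed under countable convex combinations, which implies
$$\sup_{M\in\mathcal D}M(r)<\infty\quad\text{for each } r\in\mathcal R. \tag{3}$$

We say that a measure *obeys* $(\varphi,B)$ if it vanishes on $\{(x,a):x\in B,\ a\ne\varphi(x)\}$.

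**Lemma 3.1.** *(a) If $M_k:\lambda_k\to\lambda_{k+1}$ for $k\ge0$, then $\sum_{j<k}M_j:\lambda_0\to\lambda_k$. If also $\|\lambda_k\|\to0$, then $\sum_kM_k:\lambda_0\to0$.*

*(b) If $M:\nu\to\rho$ obeys $(\varphi,B)$ and $\overline M(X\setminus B)=0$, then $M\le M^{\varphi,B}$.*

*(c) If $M\in\mathcal D$ obeys $(\varphi,B)$, then $M=M^{\varphi,B}+R$, where $R:\rho^{\varphi,B}\to0$. In particular, $\overline R\ge\rho^{\varphi,B}$.*

*Proof.* (a) Run the strategy generating $M_0$. When it stops, start the one generating $M_1$, and so on. The $k$th restart takes place in a state with law $\lambda_k$, so the following piece has occupation measure $M_k$. If $\|\lambda_k\|\to0$, there are almost surely finitely many restarts, and the resulting process is never stopped.

(b,c) In both cases the generating strategy almost surely applies $\varphi$ in $B$. In (b), it is stopped no later than the exit from $B$. In (c), let $R$ be its occupation measure from that exit onwards. □

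A measure is called *purely infinite* on a set if it takes only the values $0$ and $\infty$ on its subsets. On such a set, every nonnegative function has integral $0$ or $\infty$, and every absolutely continuous measure is dominated by the given one.

**Lemma 3.2.** *Let $N$ be a countable sum of finite measures.*

*(a) Let $\mathcal F$ be a nonempty family of nonnegative functions such that each sequence in $\mathcal F$ has a sum, with suitable positive coefficients, in $\mathcal F$. Then there is $f_*\in\mathcal F$ such that every $f\in\mathcal F$ vanishes $N$-a.e. on $\{f_*=0\}$. If $\mathcal F$ consists of all nonnegative $N$-integrable functions, then $N$ is σ-finite on $\{f_*>0\}$ and purely infinite on $\{f_*=0\}$.*

*(b) If $N$ is a measure on $X\times A$ and $\overline N\ge\lambda+Np$ with $\lambda$ finite, then there is $T:\lambda\to0$ with $T\le N$.*

*Proof.* (a) Take a finite measure $m$ equivalent to $N$. A weighted sum of a maximizing sequence maximizes $m(f>0)$ over $\mathcal F$, and has the first property. For the second, apply the first to indicators of sets of finite measure.

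(b) Write $N=\sum_jN_j$ with finite $N_j$. Since $\lambda\le\overline N$, the measures
$$\lambda_j:=\Big(\lambda-\sum_{i<j}\overline N_i\Big)^+\wedge\overline N_j$$
have sum $\lambda$. Put $s_j:=d\lambda_j/d\overline N_j$, $\mu_0:=\sum_js_jN_j$ and $N':=\sum_j(1-s_j)N_j$. Then $N=\mu_0+N'$ and $\overline\mu_0=\lambda$. Cancelling the finite measure $\lambda$ gives $\overline{N'}\ge\mu_0p+N'p$. Repeating the construction yields a flow with $\overline\mu_{n+1}=\mu_np$ and $\sum_n\mu_n\le N$. □

A finite measure $K$ on $X\times A$ is called a *circulation* if $\overline K=Kp$. Comparing total masses gives $K(q)=0$.

**Lemma 3.3.** *If $K$ is a circulation and $K\le M\in\mathcal D$, then $K(r)=0$ for all $r\in\mathcal R$.*

*Proof.* Write $K=\overline K\otimes\sigma$. Started from $\overline K$, the strategy $\sigma$ generates a stationary sequence. By the Poincaré recurrence theorem, $\sum_nr(X_n,A_n)=\infty$ almost everywhere on $\{r(X_0,A_0)>0\}$.

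Let $(\mu_n)$ be a flow for $M$, and put $\lambda_n:=\overline K\wedge\overline\mu_n$. Then $\sum_n\lambda_n\ge\overline K$. If $K(r)>0$, then $(\lambda_n\otimes\sigma)(r)>0$ for some $n$. Follow the flow until time $n$, and then switch the part $\lambda_n$ to $\sigma$ forever. This strategy has an infinite expected total of $r$, contradicting $r\in\mathcal R$. □

The next lemma treats finite measures. Its use of Choquet's theorem follows the approach to moment problems in [21]. The description of extreme points is essentially that of [16], and perturbation at a single time also appears in [5].

**Lemma 3.4.** *Let $M:\nu\to\rho$ be finite. There is a lottery with stopping measure $\rho$ such that $M=L+K$ for a circulation $K$.*

*Proof.* Add an action $\partial$ with $p(\cdot|x,\partial)=0$, and put $A':=A\cup\{\partial\}$. Let $\mathcal S$ be the set of finite measures $N$ on $X\times A'$ with $\overline N=\nu+Np$. By (2), it contains $N_0:=M+\rho\otimes\delta_\partial$.

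Let $N=\overline N\otimes\sigma$ be extreme in $\mathcal S$, with any version of $\sigma$. Iterating the equation gives $N\ge M^\sigma$, and $K':=N-M^\sigma$ is a circulation. Since $N$ is the midpoint of $M^\sigma$ and $M^\sigma+2K'$, we have $N=M^\sigma$.

Let $\mu_n$ be the marginals under $\sigma$. For $\Gamma\subseteq A'$, put $h(x,a):=1_\Gamma(a)-\sigma(\Gamma|x)$. Using $(1\pm h)\sigma$ at time $n$, and $\sigma$ at all other times, gives measures $N^\pm\in\mathcal S$ with midpoint $N$. Hence
$$0=N(h)=N^+(h)=\mu_n(h^2).$$
Let $n$ vary, and let $\Gamma$ run through a countable generating algebra. It follows that $\sigma(\cdot|x)$ is a Dirac measure for $\overline N$-almost all $x$.

Now regard $X$ and $A'$ as Borel subsets of $[0,1]$. Let $\Pi$ be the compact space of subprobability measures on $[0,1]$, and put $Y:=[0,1]^2\times\Pi$. The mapping $(x,a)\mapsto(x,a,p(\cdot|x,a))$ identifies $X\times A'$ with a Borel set $Y_0\subseteq Y$. Consider the pairs $(t,m)$, where $t\ge0$ and $m$ is a measure on $Y$, such that
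$$t+\|m\|=1,\qquad \int[g(x)-\kappa(g)]\,m(dx,da,d\kappa)=t\nu(g)\quad\text{for all } g\in C[0,1].$$
They form a metrizable compact convex set containing $(1,N_0)/(1+\|N_0\|)$. Let $\Theta$ represent this point as in Proposition 3.1(a). The barycentric formula extends to bounded Borel functions on $Y$, so $m$ is carried by $Y_0$ for $\Theta$-almost all $(t,m)$.

For such an extreme pair with $t=0$, the measure $m$ is a circulation. If $t>0$, then $m/t$ is extreme in $\mathcal S$, since a nontrivial decomposition of it would give one of $(t,m)$ after normalization. Let $\Omega$ be the set of these pairs $\omega=(t,m)$ with $t>0$. Put $N_\omega:=m/t$ and $Q(d\omega):=(1+\|N_0\|)\,t\,\Theta(d\omega)$. Then $Q$ is a probability measure, and
$$N_0=\int N_\omega\,Q(d\omega)+K$$
for a circulation $K$. Since $K(q)=0$, it does not charge the action $\partial$.

Finally, disintegrate $Q(d\omega)N_\omega(dx,da)$ with respect to $(\omega,x)$. For almost every $\omega$, the resulting kernel disintegrates $N_\omega$. It is therefore almost everywhere of the form $\delta_{\psi(\omega,x)}$ with a Borel mapping $\psi$, and $N_\omega=M^{\psi_\omega}$ almost surely. Take $B:=\{\psi\ne\partial\}$, and let $\varphi$ equal $\psi$ on $B$ and a fixed action elsewhere. □

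The next lemma concerns a strategy which first follows a rule and, after the rule stops, continues arbitrarily. The continuation may return to $B$ and use other actions there, with infinite occupation measure.

**Lemma 3.5 (Exchange lemma).** *Let $(\varphi,B)$ be a rule with $G:=M^{\varphi,B}$ finite. Put $\rho:=\rho^{\varphi,B}$, and let $T:\rho\to0$. Then there are $M',M''\in\mathcal D$ and $B'\subseteq B$ such that*
$$M'+M''=2(G+T),\qquad M'\text{ obeys }(\varphi,B'),\qquad M''\le M^{\varphi,B'}+2T.$$

*Proof.* For a measure $h$ on $X$, put $h^\varphi:=h\otimes\delta_\varphi$ and $hP:=h^\varphi p$. By (2),
$$\overline G+\rho=\nu+\overline GP. \tag{4}$$
We first observe that, for finite measures $\alpha,\beta$ on $X$,
$$0\le h\le\overline G,\quad h+\beta=\alpha+hP\quad\Longrightarrow\quad h^\varphi:\alpha\to\beta. \tag{5}$$
Indeed, let $s:=dh/d(h+\beta)$, chosen so that $0\le s\le1_B$. Start from $\alpha$. At each visit to $x$, apply $\varphi$ with probability $s(x)$, and stop otherwise. Write $Ps$ for the kernel $s(y)p(dy|x,\varphi(x))$. Iterating $h=s\,(\alpha+hP)$ gives
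$$h=\sum_{j<n}(s\alpha)(Ps)^j+h(Ps)^n.$$
The last term is at most $\overline G(P1_B)^n$, whose mass is a tail of the convergent series defining $\|G\|$. So this strategy has occupation measure $h^\varphi$. Its stopping measure is $(1-s)(\alpha+hP)=\beta$, which proves (5).

Next, let the kernels $(\sigma_n)$ generate $T$. Given a finite measure $\kappa$ on $X$, we run them from $2\rho$ and let the moving mass fill a hole of shape $\kappa$. That is, put $\lambda_0:=2\rho$, $\kappa_0:=\kappa$, and
$$\eta_n:=\lambda_n\wedge\kappa_n,\quad u_n:=(\lambda_n-\kappa_n)^+,\quad \kappa_{n+1}:=(\kappa_n-\lambda_n)^+,\quad \lambda_{n+1}:=(u_n\otimes\sigma_n)p.$$
Define
$$\eta:=\sum_n\eta_n,\qquad U:=\sum_nu_n\otimes\sigma_n,\qquad F(\kappa):=\lim_n\kappa_n=\kappa-\eta.$$
These objects have the following properties.

- We have $U:2\rho\to\eta$. Continuing each $\eta_n$ with $\sigma_n,\sigma_{n+1},\dots$ gives $V:\eta\to0$ with $U+V=2T$.
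- Each $u_n$ is singular to $\kappa_{n+1}\ge F(\kappa)$. Hence $\overline U$ is singular to $F(\kappa)$.
- If $\kappa$ increases, then by induction each $\kappa_n$ increases and each $\lambda_n$ decreases. Hence $F$ is increasing.

The measures $h$ with $0\le h\le\overline G$ form a complete lattice. For each of them, (4) gives
$$F(\nu+hP)\le(\nu+hP-2\rho)^+\le\overline G.$$
By Proposition 3.1(b), there is $h$ in this lattice with $h=F(\nu+hP)$. Fix it, and take $\eta,U,V$ corresponding to $\kappa=\nu+hP$. The fixed point equation and (4) give
$$h+\eta=\nu+hP,\qquad(\overline G-h)+\rho=\eta+(\overline G-h)P.$$
By (5), the measure $H:=h^\varphi$ satisfies $H:\nu\to\eta$ and $G-H:\eta\to\rho$. Put
$$W:=U+(G-H),\qquad M':=G+W,\qquad M'':=H+V.$$
Then $M'+M''=2(G+T)$.

By Lemma 3.1(a), $M''\in\mathcal D$ and $W:2\rho\to\rho$. The same lemma, applied to
$$G:\nu\to\rho,\qquad \tfrac12W:\rho\to\tfrac12\rho,\qquad \tfrac14W:\tfrac12\rho\to\tfrac14\rho,\quad\dots,$$
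shows that $M'\in\mathcal D$.

Choose $B'\subseteq B$ carrying $h$, with $\overline U(B')=0$. Then $M'$ obeys $(\varphi,B')$. Finally, $H\le M^{\varphi,B'}$ by Lemma 3.1(b), and $V\le2T$. □

## 4 Proof of Theorem 2.1

We apply Lemmas 3.4 and 3.5 alternately, infinitely many times. To keep everything jointly measurable, we include the results of earlier draws in the state.

For a Borel probability space $(\Omega,Q)$, the *$\Omega$-model* has state space $\Omega\times X$ and initial distribution $Q\otimes\nu$. Its first coordinate never changes, and its second moves according to $p$. Denote its set of occupation measures by $\mathcal D(\Omega)$. All the lemmas apply to this model, and a rule in it is precisely a lottery. Forgetting a factor of $\Omega$ maps flows to flows; we call this projection. Sets and functions are regarded as defined on larger products in the obvious way.

Let $N$ be the sum of a flow from $Q\otimes\nu$, or a measure dominated by such a sum. Let $f\ge0$ be a function on $X\times A$ with $N(f)<\infty$. The measure $\Lambda\mapsto N(1_\Lambda f)$ on $\Omega$ is absolutely continuous with respect to $Q$. We denote its density by $N[f]$.

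If $N\in\mathcal D(\Omega)$ and $Q(\Lambda)>0$, then $1_\Lambda N/Q(\Lambda)$ projects into $\mathcal D$. Therefore, for $r\in\mathcal R$,
$$N[r]\le\sup_{M'\in\mathcal D}M'(r)<\infty\quad\text{almost surely.} \tag{6}$$

*Proof of Theorem 2.1.* Apply Lemma 3.2(a) to $\overline M$ and its nonnegative integrable functions. This gives $w\ge0$ with $\overline M(w)<\infty$ such that $\overline M$ is purely infinite on
$$C:=\{w=0\}.$$
By (3), the same lemma applies to $M$ and $\mathcal R$. It gives $r_*\in\mathcal R$ such that every $r\in\mathcal R$ vanishes $M$-a.e. on $\{r_*=0\}$. Put $f(x,a):=w(x)+r_*(x,a)$, so that $M(f)<\infty$.

The argument has six steps.

*Step 1.* We construct successively larger product spaces $\Omega_k$, measures $M_k\in\mathcal D(\Omega_k)$, and rules $(\varphi_k,B_k)$ in the $\Omega_k$-models, with these properties:

- $M_k$ obeys $(\varphi_k,B_k)$;
- $B_k\subseteq B_{k+1}$, and $\varphi_{k+1}=\varphi_k$ on $B_k$;
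- the projection of $M_{k+1}$ to the $\Omega_k$-model is at most $M_k$, and $M_k(r_*)=M(r_*)$.

Let $\Omega_0$ be a point, $M_0:=M$, $B_0:=\emptyset$, and $\varphi_0$ be arbitrary. Suppose that stage $k$ has been constructed, and let $(\mu_n)$ be a flow for $M_k$. Choose $n_k$ such that $\sum_{n\ge n_k}\mu_n(f)\le2^{-k}$.

The measure $\sum_{n<n_k}\mu_n$ is finite, and its stopping measure is $\overline\mu_{n_k}$. Apply Lemma 3.4 to it in the $\Omega_k$-model. We obtain a probability space $\Omega_k'$, a rule $(\psi_k,D_k)$ in the $(\Omega_k\times\Omega_k')$-model, and a circulation $K_k$. The measure $G_k:=M^{\psi_k,D_k}$ is finite, and $\rho^{\psi_k,D_k}$ projects to $\overline\mu_{n_k}$.

Continue from $\rho^{\psi_k,D_k}$ with the kernels that generate $(\mu_n)_{n\ge n_k}$, ignoring the new coordinate. This gives $T_k:\rho^{\psi_k,D_k}\to0$ with
$$T_k(f)\le2^{-k},\qquad \operatorname{proj}(G_k+T_k)+K_k=M_k. \tag{7}$$
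The projection of $K_k$ to $X\times A$ is a circulation dominated by $M$. Hence $K_k(r_*)=0$ by Lemma 3.3.

Apply Lemma 3.5 to $(\psi_k,D_k)$ and $T_k$, obtaining $M_k'$, $M_k''$ and $D_k'\subseteq D_k$. Put $\Omega_{k+1}:=\Omega_k\times\Omega_k'\times\{0,1\}$, where the last coordinate $\varepsilon_k$ is a fair coin. Define
$$M_{k+1}:=\tfrac12\,\delta_1\otimes M_k'+\tfrac12\,\delta_0\otimes M_k'',\qquad B_{k+1}:=B_k\cup(D_k'\cap\{\varepsilon_k=1\}).$$
Let $\varphi_{k+1}$ equal $\varphi_k$ on $B_k$ and $\psi_k$ elsewhere.

Forgetting the coin maps $M_{k+1}$ to $G_k+T_k$. So the third property follows from (7), and $M_{k+1}$ obeys $(\varphi_k,B_k)$. On $\{\varepsilon_k=1\}$, it also obeys $(\psi_k,D_k')$. Thus it obeys $(\varphi_{k+1},B_{k+1})$, and the construction is complete.

Let $(\Omega,Q)$ be the product of all the factors introduced above. Put $L_k:=M^{\varphi_k,B_k}$. By Lemma 3.1(c),
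$$M_k=L_k+R_k,\qquad \overline R_k\ge\rho^{\varphi_k,B_k}. \tag{8}$$

*Step 2.* We have $R_k[f]\to0$ almost surely.

Put $v_k:=M_k[f]$ and $\tilde v_k:=(G_k+T_k)[f]$. By (7) and the definition of $M_{k+1}$, the sequence $v_0,\tilde v_0,v_1,\tilde v_1,\dots$ is a nonnegative supermartingale for the filtration generated by the successive factors. It therefore converges almost surely to a finite limit $v$. Also $T_k[f]\to0$ almost surely, because the expectations are summable.

The measure $M^{\psi_k,D_k'}\le G_k$ obeys $(\varphi_k,B_k)$ by (7). Hence $\frac12\delta_1\otimes M^{\psi_k,D_k'}$ obeys $(\varphi_{k+1},B_{k+1})$, and its state marginal is carried by $B_{k+1}$. It is the sum of a flow in the $\Omega_{k+1}$-model, which stops at once if $\varepsilon_k=0$. By Lemma 3.1(b), it is at most $L_{k+1}$. Lemma 3.5 now gives, almost surely on $\{\varepsilon_k=1\}$,
$$L_{k+1}[f]\ \ge\ M^{\psi_k,D_k'}[f]\ \ge\ M_k''[f]-2T_k[f]\ =\ 2\tilde v_k-v_{k+1}-2T_k[f].$$
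The last expression tends to $v$, and almost surely $\varepsilon_k=1$ infinitely often. Moreover, $L_k[f]$ is nondecreasing, since each rule extends the previous one, and $L_k[f]\le v_k$ by (8). Hence $L_k[f]\to v$, and $R_k[f]=v_k-L_k[f]\to0$.

*Step 3.* Put $B:=\bigcup_kB_k\subseteq\Omega\times X$. Let $\varphi$ equal $\varphi_k$ on $B_k$, and a fixed action outside $B$. This lottery satisfies (a), (b) and (c).

Fix $\omega$ and run $\varphi_\omega$. A finite path in $B_\omega$ lies in some $(B_k)_\omega$. So the exit times $\tau_k$ from these sets increase to the exit time $\tau$ from $B_\omega$, and on $\{\tau<\zeta\}$ they eventually equal $\tau$. Consequently, the projections of $L_k$ to $X\times A$ increase to $L$. By Fatou's lemma, for each $g\ge0$,
$$\rho^{\varphi_\omega,B_\omega}(g)\le\liminf_k\rho^{\varphi_\omega,(B_k)_\omega}(g). \tag{9}$$

The projection of $L_k\le M_k$ is at most $M$. This proves (a).

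By Step 2, (6) and bounded convergence, $R_k(r_*)\to0$. Since $M_k(r_*)=M(r_*)$, we obtain $L(r_*)=M(r_*)<\infty$. Together with (a), this gives $L=M$ on $\{r_*>0\}$. The choice of $r_*$ now yields (b).

By (8), (9) and Step 2, $\rho(w)=0$, so $\rho$ is carried by $C$. Integrating (9) and using (8) also gives $\rho\le\overline M$. If $\overline M(\Gamma)<\infty$, then
$$\rho(\Gamma)=\rho(\Gamma\cap C)\le\overline M(\Gamma\cap C)=0.$$
This proves (c). For an admissible cost $c$, applying (a) to $c^+$ and (b) to $c^-$ gives $L(c)\le M(c)$.

*Step 4.* If $\pi$ is transient or proper, then $\rho=0$.

In the transient case, this follows from (c). In the proper case, (b) gives $L(q)=1$, and then (2) gives $\rho=0$. The equality $L(q)=1$ also shows that almost every $\varphi_\omega$ is proper.

The next step is stated for an arbitrary element of $\mathcal D$, since it will be used again in Section 5.

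*Step 5.* Let $N\in\mathcal D$ and $Z\subseteq X$. Suppose that $\overline N$ is σ-finite on $X\setminus Z$, and that $N$ vanishes on
$$E:=\{(x,a):x\in Z,\ p(X\setminus Z|x,a)>0\}.$$
Then there is a lottery without stopping such that $L\ll N$, and such that (a) and (b) hold for the restrictions of $L$ and $N$ to $(X\setminus Z)\times A$.

Define a new model by
$$\hat p(\cdot|x,a):=\begin{cases}p(\cdot|x,a),&x\notin Z,\\ \tfrac12\,p(\cdot\cap Z|x,a),&x\in Z.\end{cases}$$
The marginals of any Markov strategy in the two models satisfy $\hat\mu_n\le\mu_n$. So $\mathcal R$ is contained in the corresponding family of the new model. If no $\hat\mu_n$ charges $E$, induction on $n$ also gives
$$\mu_n\le2^n\hat\mu_n,\qquad \mu_n=\hat\mu_n\ \text{ on }(X\setminus Z)\times A. \tag{10}$$

Take a Markov strategy generating $N$. Its new occupation measure $\hat N\le N$ equals $N$ outside $Z\times A$, and $\hat N(Z\times A)\le2$. The strategy is thus transient in the new model. Steps 1–4 give a lottery without stopping that satisfies (a) and (b) there. Since $\hat L(E)=0$, relation (10) holds for almost every $\varphi_\omega$. The same lottery, used in the original model, has the required properties.

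*Step 6.* If $\pi=\sigma$ is stationary, the lottery can be chosen without stopping.

Here $M=\overline M\otimes\sigma$ is purely infinite on $C\times A$. Hence $(1_{C\times A}M)p$ is purely infinite. It is dominated by $\overline M$, which is σ-finite outside $C$, so it vanishes outside $C$. Step 5 therefore applies with $N=M$ and $Z=C$.

On $C\times A$, the relation $L\ll M$ implies $L\le M$, and each $r\in\mathcal R$ vanishes there $M$-almost everywhere. So (a) and (b) hold on the whole space, while (c) is trivial. □

## 5 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* (a) Take the lottery from Theorem 2.1, and discard the costs with $M^\pi(c_j)=\infty$. If none remains, one outcome suffices. Otherwise, the remaining values $M^{\varphi_\omega,B_\omega}(c_j)$ form an integrable random vector in $\mathbb R^d$, where $d\le J+1$.

The mean of an integrable vector lies in the convex hull of its values on any set of probability one. So it lies in a polytope spanned by finitely many outcomes, which can be taken proper if $\pi$ is proper. Move from the mean in the direction $(-1,\dots,-1)$ as far as possible within this polytope. The point reached lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $d$ of the outcomes.

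(b) Put $M:=M^\pi$, and let $C$ be as in Section 4. Splitting the process at its first entry into $C$ gives
$$M=G+T,\qquad G:\nu\to\lambda,\qquad T:\lambda\to0.$$
Here $\lambda\le\overline T$ is carried by $C$, and $\overline T=\overline M$ is purely infinite on $C$. Hence, by (2),
$$\overline T=\lambda+\overline T=2\lambda+Tp.$$
Lemma 3.2(b) yields $T':\lambda\to0$ with $T'\le T/2$. Since $G+T'\in\mathcal D$, Pareto optimality implies that $T(c)=0$ for each cost $c$ of the family with $M(c)<\infty$.

Let $m=\overline m\otimes\sigma$ be a finite measure equivalent to $T$. By the Lebesgue decomposition, there is a set $Z\supseteq C$ which carries $\overline T$ and on which $\overline M\ll\overline T$. Follow $\pi$ until the first entry into $Z$, and use $\sigma$ from then on.

The entry law is absolutely continuous with respect to $\overline T$, and $Tp\le\overline T$. By induction, every state-action marginal after entry is absolutely continuous with respect to $T$. The new occupation measure $N$ therefore satisfies $N\le M$ outside $Z\times A$ and $N\ll T$ on $Z\times A$. Moreover, the process almost surely never moves from $Z$ to $X\setminus Z$.

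Step 5 gives a lottery without stopping with $L\le M$ outside $Z\times A$ and $L\ll T$ on $Z\times A$. Thus $L(c)\le M(c)$ for every cost of the family. Since $L\in\mathcal D$, Pareto optimality gives equality.

(c) By Proposition 3.1(c), the feasible laws form a nonempty compact set, and an optimal strategy exists. Order the cost vectors, indexed by $\{0\}\cup I$, componentwise. For any chain of attainable vectors, the sets of laws with costs below those vectors are nested, nonempty and compact. So the chain has an attainable lower bound.

By Zorn's lemma, some Pareto optimal strategy is at least as good as an optimal one for every cost. Apply (b) to it. For $J$ constraints, reduce the resulting lottery as in (a). □

*Proof of Theorem 2.3.* If $M^\varphi$ is a convex combination, with positive weights, of two elements of $\mathcal D$, then both obey $(\varphi,X)$. By Lemma 3.1(c), both equal $M^\varphi$.

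Conversely, let $M$ be extreme, with flow $\mu_n=\overline\mu_n\otimes\sigma_n$. Write
$$m:=\sum_n2^{-n}\mu_n=\overline m\otimes\sigma.$$
By Lemma 3.2(a), there is $f\ge0$ with $M(f)<\infty$ such that $M$ is purely infinite outside $S:=\{f>0\}$. We shall use the implication
$$M'\in\mathcal D,\quad M'\ll M,\quad M'=M\text{ on }S\quad\Longrightarrow\quad M'=M. \tag{11}$$
It holds because its hypotheses give $M=\frac12(M+M')$.

For a finite measure $\alpha$ on $X\times A$, let $\Psi_n\alpha$ be the occupation measure obtained by starting with state-action law $\alpha$ and continuing with $\sigma_{n+1},\sigma_{n+2},\dots$.

*Step 1.* For each $g$ with $0\le g\le f$, there is a function $u_g$ on $X$ such that, for all $n$,
$$(\Psi_n\delta_{(x,a)})(g)=u_g(x)\quad\text{for $\mu_n$-almost all }(x,a).$$

Suppose not. Then, under $\sum_n2^{-n}\delta_n\otimes\mu_n$, the conditional law of the left side given $x$ is nondegenerate on a set of positive measure. Separating its values by a rational number, we find $n,j$ and measures $\alpha\le\mu_n$, $\beta\le\mu_j$ with
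$$\overline\alpha=\overline\beta,\qquad(\Psi_n\alpha)(g)<(\Psi_j\beta)(g).$$
Stopping the part $\alpha$ at time $n$ gives $M=M_\alpha+\Psi_n\alpha$ with $M_\alpha:\nu\to\overline\alpha$. Similarly, $M=M_\beta+\Psi_j\beta$. The measures $M_\alpha+\Psi_j\beta$ and $M_\beta+\Psi_n\alpha$ belong to $\mathcal D$ and have midpoint $M$. The first gives $g$ an integral larger than $M(g)<\infty$, contradicting extremality.

*Step 2.* For each $E\subseteq S$, the marginals of $1_Em$ and $1_{E^c}m$ on $X$ are mutually singular.

Suppose not. Then, for some $n$ and $\epsilon>0$, the marginal of
$$\alpha:=1_{E\cap\{f>\epsilon\}}\,\mu_n=\overline\alpha\otimes\gamma$$
is not singular to that of $1_{E^c}m$. The function $u_f$ is finite $\overline m$-almost everywhere. So for a large $b$, the set $Y:=\{d\overline\alpha/d\overline m>0,\ u_f\le b\}$ satisfies
$$M(E^c\cap(Y\times A))>0. \tag{12}$$

Consider a controller with a clock, which starts at $0$ and advances by one after each action. Outside $Y$, it uses $\sigma_j$ when the clock shows $j$. In $Y$, it resets the clock to $n$ and uses $\gamma$. By induction on time, the law of the state on arrival with clock value $j$ is absolutely continuous with respect to $\overline\mu_j$. Likewise, the law of the state and action taken with clock value $j$ is absolutely continuous with respect to $\mu_j$. Its occupation measure $M'\in\mathcal D$ therefore satisfies $M'\ll M$. On $Y\times A$, it is carried by $E\cap\{f>\epsilon\}$.

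Let $\theta_k$ be the time of the $k$th visit to $Y$, or $\infty$ if there is none. Let $0\le g\le f$. If no resets are made after $\theta_k$, the expected remaining total of $g$ is $u_g(X_{\theta_k})$ by Step 1, whether or not the reset at $\theta_k$ is made. Introducing the resets one at a time thus gives
$$M(g)=\mathsf E'\sum_{t<\theta_k\wedge\zeta}g(X_t,A_t)+\mathsf E'\big[u_g(X_{\theta_k});\ \theta_k<\infty\big].$$
For $g=f$, this yields $\epsilon(k-1)\mathsf P'(\theta_k<\infty)\le M(f)$. Since $u_g\le u_f\le b$ almost everywhere on $Y$, the last term tends to zero for every such $g$. Hence $M'(g)=M(g)$, so $M'=M$ on $S$. By (11), $M'=M$, contradicting (12).

*Step 3.* The measure $\sigma(\cdot|x)$ is a Dirac measure for $\overline m$-almost all $x$.

By Step 2 with $E=S$, there is a set $C$ such that $S=(X\setminus C)\times A$ up to an $M$-null set. Take next $E=S\cap(X\times\Gamma)$, with $\Gamma$ in a countable generating algebra. This shows that $\sigma$ is Dirac almost everywhere outside $C$. Since $f$ is positive and integrable there, $\overline M$ is σ-finite outside $C$. As in Step 6 of Section 4, the process almost surely never moves from $C$ to $X\setminus C$.

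Suppose that $0<\sigma(\Gamma|x)<1$ on a set $Y\subseteq C$ with $\overline m(Y)>0$. Follow $(\sigma_n)$ until entry into $C$. Afterwards use $\sigma$, conditioned on $\Gamma$ in the states of $Y$. The resulting measure $M'$ satisfies the hypotheses of (11). But it vanishes on $Y\times(A\setminus\Gamma)$, whereas $M$ does not. This contradiction proves the claim.

Consequently, $M$ obeys $(\varphi,X)$ for some $\varphi$, and $M=M^\varphi$ by Lemma 3.1(c). □

## 6 Conclusion

We showed that, in any Borel MDP with a fixed initial distribution, memory and repeated randomization can be replaced by one initial draw of a deterministic stationary strategy and a stopping set. The same draw serves all admissible total cost criteria. Stopping is confined to the region where the state occupation measure is purely infinite, and it is unnecessary for proper, transient and stationary strategies. We also identified the extreme occupation measures and obtained optimal mixtures of them under arbitrarily many constraints.
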